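\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fa}{f_{\mathrm{avg}}}
\newcommand{\lm}{l_{\max}}

\title{Beyond Hybrid Policies: A Short Analysis of Adaptive Influence Maximization with Intermediary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a marketing campaign that pays one influencer per round and watches the resulting cascade before choosing the next. A user can be paid repeatedly, but relays the content for free only once. The main theorem of Wang, Xu and Truong (2019) says that a greedy policy earns at least $1-1/e$ times the optimal adaptive reward, with a corresponding ratio for approximate greedy choices and unequal budgets. We prove the full theorem with a single coupling: what a user does at her \emph{first} activation in the greedy campaign, she also does at her \emph{unpaid} activation in the optimal campaign. The proof is self-contained and needs no hybrid policy, sample path induction or linear program. The same coupling leads to a short proof of their online regret bound, with no dependence on the smallest edge probability.
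\end{abstract}

\section{Introduction}

In influencer marketing, a brand pays some users of a social network to post about a product, and hopes that others will pass the posts along. The two groups behave differently. A paid user posts whenever she is commissioned, whereas a volunteer is unlikely to share the same content twice. \citet{WXT} model this difference by adding an \emph{intermediary constraint} to the independent cascade model of \citet{KKT}.

Their main result (their Theorem~3) is that $l$ rounds of an $\alpha,\beta$-approximate greedy policy earn at least $1-e^{-\beta l/(\alpha k)}$ times the expected reward of the best $k$-round policy. Their argument, the only earlier one we know of, studies a hybrid campaign that plays the greedy seeds and then the optimal seeds. It bounds the hybrid from below by an induction over rounds, which contains a second induction along paths. It bounds the hybrid from above through a diminishing returns lemma and a linear program.

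We dispense with the hybrid. The two policies run on separate copies of the network and share some of their coin flips. The sharing is arranged so that a cascade of the optimal policy, once it steps into the set activated by greedy, cannot step out again. This observation and the usual greedy recursion make up the whole proof, which is Section~\ref{sec:offline}. It also closes a gap, since the sample path inequality in the original argument can fail on networks with cycles (Appendix~\ref{app:path}).

In Section~\ref{sec:online}, which the main proof does not use, we treat the online version, where the edge probabilities must be learned. We recover the $\tilde O(\sqrt T)$ regret bound of \citet{WXT} for their algorithm. Appendix~\ref{app:compare} compares the bounds and corrects two slips in the printed form of theirs.

\section{Problem Formulation}

The network is a finite simple directed graph $(\cV,\cE)$. Each edge $e$ has an influence probability $\bar w(e)$, and each node $v$ has a reward $r(v)\ge0$. We write $r(S)=\sum_{v\in S}r(v)$.

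In each round an agent selects one \emph{seed}, at unit cost. Every edge of the current network is \emph{live} with probability $\bar w(e)$, independently of other edges and rounds. The round \emph{activates} the nodes reachable from the seed along live edges, including the seed itself. These nodes form the round's \emph{cascade}, and the agent sees the state of every current edge that starts in it. The nodes of the cascade other than the seed are its \emph{intermediaries}. After the round, all edges entering an intermediary are deleted for good. Thus a node is an intermediary at most once, although it may be seeded at any time. The reward of a campaign is $r(I)$, where $I$ is the set of nodes activated at least once.

\subsection{Classical adaptive influence maximization}

\citet{GK} study a model in which the live edges are drawn once for the entire campaign. \citet{Sun} redraw them in every round and delete nothing. Both models are adaptive submodular, and the greedy analysis adapts that of \citet{NWF}: the gap to the optimum is at most $k$ times the best marginal gain, so it shrinks geometrically. The bound on the gap comes from concatenating two policies, which is convenient when the order of the decisions does not affect the reward.

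\subsection{Beyond hybrid policies}

Under the intermediary constraint the order does matter, and the first policy of a concatenation deletes edges that the second may need. We keep the classical recursion but obtain the bound on the gap by coupling. Two of our ingredients are borrowed. Drawing coins in advance and revealing them on demand goes back, in this setting, to \citet{KKT}. Giving seeds extra independent copies of their outgoing edges, while other nodes use a common live-edge graph, is a device of \citet{PC}, who use it to bound the adaptivity gap under myopic feedback. What we add is the matching of first activations in one campaign with intermediary activations in the other, which loses no constant factor.

\subsection{Notation and definitions}

\noindent\textbf{Histories and policies:} A \emph{history} $H$ lists the seeds and observations so far. A \emph{policy} $\pi$, possibly randomized, uses the history to choose the next seed or to stop. Its expected reward is $\fa(\pi)$, and $\pi_{[k]}$ is the policy cut off after $k$ rounds.

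\medskip
\noindent\textbf{Marginal gains:} If $H$ has activated the set $I$, then $\Delta(s\mid H)=\E\,r(C\setminus I)$, where $C$ is a new cascade from $s$ in the network left by $H$. The best marginal gain is $m(H)=\max_{s\in\cV}\Delta(s\mid H)$.

\medskip
\noindent\textbf{Attempts:} An \emph{attempt} of a node $u$ is a random set that contains each original edge $e$ leaving $u$ independently with probability $\bar w(e)$. A campaign can be generated by giving each activation of $u$ an independent attempt of $u$, and declaring the undeleted edges of that attempt live. Attempts may be drawn in advance and inspected when needed. The course of a campaign depends only on the attempts inspected so far, so conditionally on these, the others remain independent with their original distributions.

\begin{definition}[\citealp{WXT}]
Let $\alpha\ge1$ and $0<\beta\le1$. A policy is \emph{$\alpha,\beta$-approximate greedy} if it stops when $m(H)=0$, and otherwise selects a seed $s$ that satisfies $\Delta(s\mid H)\ge m(H)/\alpha$ with probability at least $\beta$.
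\end{definition}

\section{Offline Problem and the Greedy Guarantee}\label{sec:offline}

We first compare two arbitrary policies, and then take one of them to be greedy.

\subsection{Coupling two campaigns}

\begin{lemma}\label{lem:couple}
Let $\pi$ and $\pi^*$ be any policies, let $h\ge0$ and $k\ge1$ be integers, and let $H$ be the final history of $\pi_{[h]}$. Then
\[
\fa(\pi^*_{[k]})\le \fa(\pi_{[h]})+k\,\E\,m(H).
\]
\end{lemma}

\begin{proof}
Draw an independent attempt $X_u$ for every node $u$. Run the two policies on separate copies of the network, as follows.
\begin{itemize}
\item Under $\pi_{[h]}$, node $u$ uses $X_u$ at its \emph{first} activation, whether as seed or as intermediary.
\item Under $\pi^*_{[k]}$, node $u$ uses $X_u$ when it is an \emph{intermediary}.
\end{itemize}
All other activations use new independent attempts, and the policies randomize independently. Neither campaign uses an attempt twice; for the second, this is the intermediary constraint. Hence each campaign has its correct distribution.

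Let $I$ be the set activated by $\pi_{[h]}$. It is closed under the shared attempts:
\begin{equation}\label{eq:closed}
u\in I\ \text{ and }\ (u,v)\in X_u\quad\Longrightarrow\quad v\in I.
\end{equation}
Indeed, at the first activation of $u$, the edge $(u,v)$ either was live or had been deleted because $v$ was activated earlier.

Let $C_j$ be the $j$th cascade of $\pi^*_{[k]}$, taken to be empty if the policy has stopped. Condition on the whole campaign of $\pi_{[h]}$, and on that of $\pi^*_{[k]}$ up to the choice of its $j$th seed $s$. Let $D$ be the set of its earlier intermediaries. A node $v\in C_j\setminus I$ is reached from $s$ by a simple live path. Every node $u$ after $s$ on this path is an intermediary, so it lies outside $D$ and uses $X_u$. None of these nodes lies in $I$, since otherwise \eqref{eq:closed}, applied along the path, would give $v\in I$. Thus
\begin{equation}\label{eq:path}
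\text{$v$ is reached from $s$ by a live path that avoids $I\cup D$ after its first node.}
\end{equation}

Event \eqref{eq:path} depends only on the new attempt of $s$ and on the $X_u$ with $u\notin I\cup D$, none of which has been inspected. Moreover, every path that avoids $I$ after its first node is present in the network left by $H$, where only edges entering $I$ have been deleted. So the conditional probability of \eqref{eq:path} is at most the probability that seeding $s$ after $H$ activates $v$. Multiplying by $r(v)$ and summing over $v\notin I$ bounds the conditional expectation of $r(C_j\setminus I)$ by $\Delta(s\mid H)\le m(H)$. The lemma follows by taking expectations in
\[
r(C_1\cup\dots\cup C_k)\le r(I)+\sum_{j=1}^k r(C_j\setminus I).\qedhere
\]
\end{proof}

\subsection{Performance guarantee}

\begin{theorem}[\citealp{WXT}, Theorem 3]\label{thm:main}
Let $\pi$ be $\alpha,\beta$-approximate greedy. For every policy $\pi^*$ and all positive integers $l$ and $k$,
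\[
\fa(\pi_{[l]})\ge\bigl(1-e^{-\beta l/(\alpha k)}\bigr)\,\fa(\pi^*_{[k]}).
\]
\end{theorem}

\begin{proof}
Let $a_h=\fa(\pi^*_{[k]})-\fa(\pi_{[h]})$, and let $H_h$ be the final history of $\pi_{[h]}$. Given $H_h$, round $h+1$ of $\pi$ gains at least $(\beta/\alpha)\,m(H_h)$ in expectation. This remains true if $\pi$ has stopped, as then $m(H_h)=0$. By Lemma~\ref{lem:couple},
\[
a_h-a_{h+1}\ge\frac{\beta}{\alpha}\,\E\,m(H_h)\ge\frac{\beta}{\alpha k}\,a_h .
\]
Therefore $a_l\le\bigl(1-\frac{\beta}{\alpha k}\bigr)^l a_0\le e^{-\beta l/(\alpha k)}\fa(\pi^*_{[k]})$.
\end{proof}

\section{Online Learning and Regret Analysis}\label{sec:online}

Now the agent has $T$ rounds and does not know $\bar w$. We use the linear model that \citet{WXT} take from \citet{Wen}: $\bar w(e)=x_e^\top\theta$, where the features $x_e\in\mathbb R^d$ are known, $\|x_e\|\le1$, and $\theta$ is unknown. Rewards are at most $1$, and the network has at least one edge. We write $\Delta_U$ and $m_U$ for marginal gains computed with edge probabilities $U$ in place of $\bar w$.

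The algorithm is UCB-AIMI of \citet{WXT}. Let $O_t$ be the set of edges observed in round $t$, with outcomes $y_e^t\in\{0,1\}$, and put
\[
N_t=\mathrm{Id}+\sum_{\tau\le t}\sum_{e\in O_\tau}x_ex_e^\top,\qquad
\hat\theta_t=N_t^{-1}\sum_{\tau\le t}\sum_{e\in O_\tau}x_ey_e^\tau,\qquad
b_t(e)=\sqrt{x_e^\top N_{t-1}^{-1}x_e}.
\]
In round $t$, let $U_t(e)$ be the projection of $x_e^\top\hat\theta_{t-1}+c\,b_t(e)$ onto $[0,1]$, where
\begin{equation}\label{eq:c}
c\ge\sqrt{d\log(1+T|\cE|/d)+2\log|\cV|}+\|\theta\|.
\end{equation}
An oracle then supplies the seed $s_t$. Given the history $H_{t-1}$, this seed satisfies $\Delta_{U_t}(s_t\mid H_{t-1})\ge m_{U_t}(H_{t-1})/\alpha$ with probability at least $\beta$.

\subsection*{Assumptions}

Let $\lm$ be the largest out-degree and $p_{\max}=\max_e\bar w(e)$. \citet{WXT} keep cascades small by the following condition.

\begin{assumption}\label{asp}
$\mu:=p_{\max}\lm<1$.
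\end{assumption}

We need only a second moment. Let $\sigma^2=\max_s\E|C(s)|^2\ge1$, where $C(s)$ is a cascade from $s$ in the original network. Deleting edges can only shrink a cascade, so for every history $H$ and round $t$,
\begin{equation}\label{eq:moments}
m(H)\le\sigma\qquad\text{and}\qquad\E|O_t|^2\le\lm^2\sigma^2 .
\end{equation}
The tree-graph argument of \citet{AN} bounds $\sigma$.

\begin{lemma}\label{lem:sigma}
Under Assumption~\ref{asp}, $\sigma^2\le(1-\mu)^{-3}$.
\end{lemma}

\begin{proof}
Take a tree of live edges, directed away from $s$, that spans $C(s)$. For an ordered pair of its nodes, the two tree paths from $s$ share $i$ edges and then continue along edge-disjoint branches with $j$ and $k$ edges. This configuration determines the pair. The network has at most $\lm^{i+j+k}$ such configurations, and each is live with probability at most $p_{\max}^{i+j+k}$. Hence $\E|C(s)|^2\le\sum_{i,j,k\ge0}\mu^{i+j+k}$.
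\end{proof}

\subsection*{Auxiliary lemmas}

Our one external tool is Theorem~2 of \citet{APS}, in the following form. Suppose that $y_i=z_i^\top\theta+\eta_i$, where $z_i$ is determined by the past and $\eta_i$ is $1$-sub-Gaussian given the past. Let $V_n=\mathrm{Id}+\sum_{i\le n}z_iz_i^\top$. With probability at least $1-\delta$, for all $n$,
\[
\Bigl\|V_n^{1/2}\Bigl(V_n^{-1}\sum_{i\le n}z_iy_i-\theta\Bigr)\Bigr\|\le\sqrt{\log\det V_n+2\log(1/\delta)}+\|\theta\|.
\]
Like \citet{Wen}, we apply it to the observed edges, revealed one at a time as the cascades spread. The arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:det}
\log\det N_T\le d\log\Bigl(1+\frac1d\sum_{t\le T}|O_t|\Bigr)\le d\log(1+T|\cE|/d).
\end{equation}
So by \eqref{eq:c} and Cauchy--Schwarz, for each $t\le T$, with probability at least $1-1/|\cV|$,
\begin{equation}\label{eq:good}
0\le U_t(e)-\bar w(e)\le2c\,b_t(e)\qquad\text{for all }e\in\cE.
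\end{equation}

The next lemma is a variant of the smoothness bounds of \citet{WC} and \citet{Wen}. Its coefficient is $m_U(H)$, the same quantity that appears in the oracle's guarantee. As a result, we will never need an upper bound on $m_U(H)$.

\begin{lemma}\label{lem:smooth}
Let $\bar w\le U\le1$, and let $O$ be the random set of edges observed when $s$ is seeded after $H$ under the true probabilities. Then
\[
\Delta_U(s\mid H)-\Delta(s\mid H)\le m_U(H)\;\E\sum_{e\in O}\bigl(U(e)-\bar w(e)\bigr).
\]
\end{lemma}

\begin{proof}
Give the current edges independent uniform labels $\xi_e\in[0,1]$. Let $C\subseteq C'$ be the cascades from $s$ along the edges with $\xi_e\le\bar w(e)$ and with $\xi_e\le U(e)$, respectively. Then $O$ consists of the edges that start in $C$. Call $e\in O$ \emph{extra} if $\bar w(e)<\xi_e\le U(e)$. The event $e\in O$ does not depend on $\xi_e$, so the expectation in the lemma is the expected number of extra edges.

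On a $U$-live path from $s$ to a node of $C'\setminus C$, the last edge in $O$ leaves $C$ and is therefore extra. Given $O$ and its labels, the other labels remain independent and uniform. So for each extra edge $(u,v)$, the nodes reached from $v$ by $U$-live edges outside $O$ contribute expected new reward at most $\Delta_U(v\mid H)\le m_U(H)$. Now sum over the extra edges.
\end{proof}

The last lemma is the standard determinant argument \citep{APS,Wen}, for batches of random size. Put $\Lambda=d\log\bigl(1+T\min\{\lm\sigma,|\cE|\}/d\bigr)$.

\begin{lemma}\label{lem:width}
$\E\sum_{t\le T}\sum_{e\in O_t}b_t(e)\le\lm\sigma\sqrt{2T\Lambda}$.
\end{lemma}

\begin{proof}
Let $n_t=|O_t|$ and $q_t=\sum_{e\in O_t}b_t(e)^2\le n_t$. Since $\det(\mathrm{Id}+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$, we have $\det N_t\ge(1+q_t)\det N_{t-1}$. By \eqref{eq:moments}, \eqref{eq:det} and Jensen's inequality, $\E\sum_t\log(1+q_t)\le\Lambda$. Also, $q\le(1+q)\log(1+q)$ for $q\ge0$, so
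\[
\sum_{e\in O_t}b_t(e)\le\sqrt{n_tq_t}\le n_t\sqrt{2\log(1+q_t)} .
\]
Sum over $t$, take expectations, and apply Cauchy--Schwarz with \eqref{eq:moments}.
\end{proof}

\subsection*{Regret bound}

\begin{theorem}\label{thm:online}
Let $\pi$ be UCB-AIMI run for $T$ rounds. For every policy $\pi^*$,
\[
\fa(\pi)\ge\bigl(1-e^{-\beta/\alpha}\bigr)\fa(\pi^*_{[T]})-3c\,\lm\sigma^2\sqrt{T\Lambda}-\sqrt{\sigma T}.
\]
Under Assumption~\ref{asp}, the loss is $O\bigl(c\,\lm(1-\mu)^{-3}\sqrt{Td\log(1+T|\cE|/d)}\bigr)$.
\end{theorem}

\begin{proof}
Let $\gamma=\beta/\alpha$. Given $H=H_{t-1}$, let $g_t$ be the expected gain of round $t$, and let $\varepsilon_t=2c\,\E[\sum_{e\in O_t}b_t(e)\mid H]$. Both expectations include the oracle's randomness. If \eqref{eq:good} holds, which is determined by $H$, then the oracle's guarantee and Lemma~\ref{lem:smooth} give $g_t\ge(\gamma-\varepsilon_t)\,m_{U_t}(H)$. Since also $g_t\ge0$ and $m_{U_t}(H)\ge m(H)$,
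\[
g_t\ge\max\{\gamma-\varepsilon_t,0\}\,m(H)\ge\gamma\,m(H)-\sigma\varepsilon_t .
\]
If \eqref{eq:good} fails, we still have $g_t\ge0\ge\gamma\,m(H)-\sigma$.

Put $a_t=\fa(\pi^*_{[T]})-\fa(\pi_{[t]})$. Taking expectations and using Lemma~\ref{lem:couple},
\[
a_t\le(1-\gamma/T)\,a_{t-1}+\sigma\,\E\varepsilon_t+\sigma/|\cV| .
\]
Iterating and applying Lemma~\ref{lem:width} yields
\[
a_T-e^{-\gamma}a_0\le2\sqrt2\,c\,\lm\sigma^2\sqrt{T\Lambda}+\sigma T/|\cV|.
\]
The left side is also at most $|\cV|$, so the last term may be replaced by $\min\{\sigma T/|\cV|,|\cV|\}\le\sqrt{\sigma T}$. The final claim follows from Lemma~\ref{lem:sigma}; the term $\sqrt{\sigma T}$ is absorbed because $c\ge1$ and $\Lambda\ge\log2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS}
Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.

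\bibitem[Aizenman and Newman(1984)]{AN}
Aizenman M, Newman CM (1984) Tree graph inequalities and critical behavior in percolation models. \emph{Journal of Statistical Physics} 36:107--143.

\bibitem[Golovin and Krause(2011)]{GK}
Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research} 42:427--486.

\bibitem[Kempe et~al.(2003)]{KKT}
Kempe D, Kleinberg J, Tardos \'E (2003) Maximizing the spread of influence through a social network. \emph{Proceedings of KDD}, 137--146.

\bibitem[Nemhauser et~al.(1978)]{NWF}
Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming} 14:265--294.

\bibitem[Peng and Chen(2019)]{PC}
Peng B, Chen W (2019) Adaptive influence maximization with myopic feedback. \emph{Advances in Neural Information Processing Systems} 32. arXiv:1905.11663.

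\bibitem[Sun et~al.(2018)]{Sun}
Sun L, Huang W, Yu PS, Chen W (2018) Multi-round influence maximization. \emph{Proceedings of KDD}. arXiv:1802.04189.

\bibitem[Wang and Chen(2017)]{WC}
Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{Advances in Neural Information Processing Systems} 30. arXiv:1703.01610.

\bibitem[Wang et~al.(2019)]{WXT}
Wang S, Xu Z, Truong VA (2019) Beyond adaptive submodularity: Adaptive influence maximization with intermediary constraints. arXiv:1911.02986.

\bibitem[Wen et~al.(2017)]{Wen}
Wen Z, Kveton B, Valko M, Vaswani S (2017) Online influence maximization under independent cascade model with semi-bandit feedback. \emph{Advances in Neural Information Processing Systems} 30. arXiv:1605.06593.

\end{thebibliography}

\appendix

\section{The Sample Path Inequality on a Cycle}\label{app:path}

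\citet{WXT} fix a matrix $M$ whose entry $M(e,j)$ is the outcome of the $j$th observation of edge $e$. Their Theorem~1 asserts that, for every $M$, placing extra seeds in front of a seeding sequence cannot lower the reward. Consider three nodes $u,v,z$ with unit rewards, and three edges with rows
\[
M(u,v)=(0,1,0,0),\qquad M(v,u)=(1,0,0,0),\qquad M(v,z)=(0,1,0,0).
\]
The sequence $(v,u)$ earns $3$. In its first round $v$ activates $u$, and the leading zeros of $(u,v)$ and $(v,z)$ are used up. In its second round $u$ activates $v$, which activates $z$.

The longer sequence $(u,v,u)$ earns only $2$. Its first round uses the leading zero of $(u,v)$. In its second round $v$ activates $u$ and misses $z$, and the only success of $(u,v)$ is wasted on the seed $v$. Its third round does not spread.

The original induction assumes that a successful edge makes its endpoint an intermediary, which fails when that endpoint is the current seed. Lemma~\ref{lem:couple} makes no such assumption.

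\section{Comparison with the Earlier Regret Bound}\label{app:compare}

Take equality in \eqref{eq:c}, as \citet{WXT} do. Their Theorem~4 is phrased in terms of constants $R,\rho>0$ such that, whatever the seed, a round activates more than $x$ new nodes with probability at most $Re^{-\rho x}$. Put $L=\rho^{-1}\log(|\cV||\cE|T)$ and $w_{\min}=\min_e\bar w(e)$. The explicit loss term at the end of their proof is at least
\begin{equation}\label{eq:old}
\frac{2c}{w_{\min}}\Bigl(\lm L^2\sqrt{Td\log(1+T\lm L/d)}+R\sqrt{Td\log(1+T|\cE|/d)}\Bigr).
\end{equation}
If $R>|\cV|$, this exceeds the total reward and the bound is trivial. Otherwise the tail bound for the first round gives
\[
\sigma^2\le(4L)^2+|\cV|^2Re^{-4\rho L}\le16L^2+1/|\cV|\le16L^2+\sigma^2/2,
\]
so $\sigma\le6L$. The loss in Theorem~\ref{thm:online} is then
\begin{equation}\label{eq:new}
O\Bigl(c\,\lm L^2\sqrt{Td\log(1+T\lm L/d)}\Bigr)=\tilde O\Bigl(\sqrt T\,\lm\,\rho^{-2}\bigl(d+\sqrt d\,\|\theta\|\bigr)\Bigr).
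\end{equation}
Up to an absolute constant, this is \eqref{eq:old} without its second term and without the factor $1/w_{\min}$.

The printed statement of their Theorem~4 needs two corrections. First, it has $e^{-\alpha/\beta}$ where their introduction has the intended $e^{-\beta/\alpha}$. Second, its asymptotic forms drop a factor $\sqrt d$ from \eqref{eq:old}, and end with
\[
\tilde O\Bigl(\sqrt T\bigl[\lm^{3/2}\rho^{-5/2}w_{\min}^{-1}(d+\|\theta\|)+\sqrt d\,R\bigr]\Bigr).
\]
Since $1\le\sigma\le6L$ makes $\rho$ at most logarithmic, \eqref{eq:new} implies this bound with $\sqrt d\,\|\theta\|$ in place of $\|\theta\|$, and hence as printed when $\|\theta\|=O(\sqrt d)$.

In general the factor cannot be omitted. Let $d\ge3$, $T=(d-2)d^2$ and $\theta=(0.9,0.1,\dots,0.1,d)$. Take a network of disjoint edges with unit node rewards, with $T$ edges of each type $i=1,\dots,d-1$. The feature of a type $i$ edge is the $i$th unit vector. Assumption~\ref{asp} holds, and $\lm$, $w_{\min}$, $R$ and $\rho$ are absolute constants. As $c\ge d$, a type has $U_t=1$ until it has been observed $d^2$ times. An exact oracle may therefore spend all $T$ rounds on new edges of types $2,\dots,d-1$, earning $1.1T$ in expectation against an optimum of at least $1.9T$. The loss is at least $(1-1/e)\,1.9T-1.1T>T/10$, which has order $d^3$, whereas $\sqrt T(d+\|\theta\|)$ has order $d^{5/2}$.

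\end{document}
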